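# Data-driven Multi-task Learning Improves Every Ancestral State up to a Sharp Outlier Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Dinh and Nguyen proved that regularized maximum likelihood lowers the mean squared error for each of several traits evolving under Brownian motion, provided the penalty is tuned to the unknown spread of the ancestral states. We remove the need to know or bound this spread. Let $t$ measure how far one trait lies from the others, and let $r$ measure how far the others lie from each other. For three or more traits with known covariance, an explicit data-driven estimator improves every trait satisfying $|t|\le Ae^{r^2/8}$, where $A$ is any prescribed constant. The constant $1/8$ is optimal among estimators that do not push an outlying trait further out, and no estimator allows a constant above $3-2\sqrt2$. With unknown correlations, improvement throughout $|t|\le A(1+r)^\alpha$ is possible if and only if $\alpha\le1$. Given enough species, a plug-in estimator attains the linear threshold with a gain of optimal order.

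*Keywords:* ancestral state reconstruction, multi-task learning, shrinkage, admissibility

## 1. Introduction

Many questions in evolutionary biology concern organisms that can no longer be observed. Ancestral state reconstruction estimates their traits from those of living descendants. For continuous traits such as body mass or geographic position, the usual approach is to assume a Brownian motion (BM) along the phylogeny and to estimate its starting value by maximum likelihood (ML); see Felsenstein (2004).

When several traits are recorded, their estimates can be pulled together, as in multi-task averaging (Feldman et al., 2014). Ho et al. (2019, Theorem 3.1) showed that a quadratic penalty with weight $\lambda$ reduces the mean squared error (MSE) of *each* trait. However, the permitted values of $\lambda$ depend on the unknown states and correlations. By their equation (A.1), a fixed $\lambda>0$ improves all traits only while the range of the states stays bounded, and beyond that its excess error grows without limit. They suggest estimating $\lambda$, but their theorem does not cover the resulting estimator.

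Some restriction on the states is unavoidable, because the usual estimator of one normal mean is admissible (Hodges & Lehmann, 1951). Results without a restriction therefore concern errors summed over coordinates (James & Stein, 1961; Berger et al., 1977). This includes the recent tuning-free guarantee of Jing et al. (2026), which needs a target of dimension at least three. Efron & Morris (1972) and Duan & Wang (2023) limit the harm to individual coordinates without excluding it. Van Eeden & Zidek (2004) study one of two means whose difference has a known bound. Closest to our question is the work of Rao & Shinozaki (1978), who examine where the individual components of Stein-type estimators beat ML (see also De Luca & Magnus, 2021). For the James–Stein estimator this region is asymptotically a cone. To our knowledge, how far it can be widened by other estimators has not been determined.

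Our contributions are as follows. First, we construct a data-driven estimator that improves all traits outside tubes of width $\sqrt{8\log(R/A)}$ around finitely many lines, where $R$ is the overall spread of the states. Second, we prove that this width has the optimal order among all estimators, and the optimal constant in a class that contains the $\ell_2$, $\ell_1$ and SCAD penalties with arbitrary tuning. Third, we treat unknown covariances, for which the threshold falls from exponential to linear.

## 2. Several Traits under the Brownian Motion Model

We consider $m\ge3$ traits with ancestral states $\mu=(\mu_1,\dots,\mu_m)^\top$. Suppose first that they evolve on one tree with $n$ leaves and nonsingular phylogenetic matrix $\mathbf V$. The $n\times m$ data matrix $\mathbf Y$ is Gaussian with mean $\mathbf 1\mu^\top$, and its columns $k$ and $l$ have covariance $c_{kl}\sigma_k\sigma_l\mathbf V$. With $a=\mathbf 1^\top\mathbf V^{-1}\mathbf 1$, the ML estimator is

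$$X=\mathbf Y^\top\mathbf V^{-1}\mathbf 1/a\sim\mathcal N(\mu,\Sigma),\qquad \Sigma_{kl}=c_{kl}\sigma_k\sigma_l/a .$$

For independent traits on different trees, the vector $X$ of ML estimators is again $\mathcal N(\mu,\Sigma)$, now with $\Sigma$ diagonal. In both cases the likelihood is an exponential family in $\mu$ with natural statistic $\Sigma^{-1}X$. We assume that $\Sigma$ is positive definite.

Give $\mathbb R^m$ the Mahalanobis inner product $x^\top\Sigma^{-1}y$, and let $e_i$ be the $i$-th coordinate vector. Define

$$\sigma_0^2=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1},\qquad M(x)=\sigma_0^2\,\mathbf 1^\top\Sigma^{-1}x,\qquad \tau_i^2=\Sigma_{ii}-\sigma_0^2 .$$

Thus $M(X)$ is the pooled estimate, and $\tau_i^2$ is the variance that complete pooling removes from trait $i$. We assume $\tau_i>0$. This is automatic for independent traits. It is also automatic for standardized traits, since comparing $M(X)$ with $(X_i+X_k)/2$ gives

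$$\tau_i^2\ge\Sigma_{ii}(1-c_{ik})/2\qquad(k\ne i).\tag{2.1}$$

Put $d_i=\Sigma e_i/\tau_i$ and, using the Mahalanobis distance,

$$T_i(x)=\frac{x_i-M(x)}{\tau_i},\qquad W_i(x)=\operatorname{dist}\big(x,\operatorname{span}\{\mathbf 1,d_i\}\big)^2 .$$

We write $t_i=T_i(\mu)$ and $r_i^2=W_i(\mu)$, and omit the argument when it is $X$. The functional $T_i$ is the coordinate along the unit vector $d_i-(\sigma_0^2/\tau_i)\mathbf 1$, which is orthogonal to $\mathbf 1$. Hence

$$M,\qquad T_i\sim\mathcal N(t_i,1),\qquad W_i\sim\chi^2_{m-2}(r_i^2)$$

are independent. For example, if $\Sigma=I$ and $\bar\mu_{-i}$ is the mean of the other states, then

$$t_i=\sqrt{(m-1)/m}\,(\mu_i-\bar\mu_{-i}),\qquad r_i^2=\sum_{k\ne i}(\mu_k-\bar\mu_{-i})^2 .$$

We measure the gain of an estimator $\hat\mu_i$ by

$$\Delta_i=\big[\mathrm{MSE}(X_i)-\mathrm{MSE}(\hat\mu_i)\big]/\tau_i^2 .$$

Write $\hat\mu_i=X_i-\tau_ig$, where $g$ is any function of the data, and set $u=\mathbb Eg$ and $N=\mathbb Eg^2$. Wherever $\Delta_i\ge0$, the triangle inequality gives $N\le4\Sigma_{ii}/\tau_i^2$. If $N$ is finite at one point, then $u$ is finite and smooth at every $\mu$, by Cauchy–Schwarz and the exponential family form.

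Moving $\mu$ along $d_i$ increases $t_i$ at unit speed, fixes $r_i$, and has score $(X_i-\mu_i)/\tau_i$. Expanding the MSE therefore gives

$$\Delta_i=2u'-N\le 2u'-u^2,\tag{2.2}$$

where the prime is the derivative along $d_i$. If $g$ is Lipschitz along $d_i$ as a function of $X$, then $u'=\mathbb Eg'$, and (2.2) is the identity of Stein (1981).

## 3. Data-driven Multi-task Ancestral State Reconstruction

Consider the regularized objective

$$(X-\mu)^\top\Sigma^{-1}(X-\mu)+\lambda\min_{b\in\mathbb R}(\mu-b\mathbf 1)^\top\Sigma^{-1}(\mu-b\mathbf 1).$$

Its minimizer is $X-w(X-M\mathbf 1)$ with $w=\lambda/(1+\lambda)$. For equal variances and equal correlations, this is the family of Ho et al. (2019), up to rescaling $\lambda$. We let each trait choose its own weight from the data:

$$\hat\mu_i=X_i-w_i\,(X_i-M).\tag{3.1}$$

As a benchmark, the James–Stein weight is $w_i=(m-3)/(T_i^2+W_i)$ for $m\ge4$. By (2.2), far from the origin it improves trait $i$ asymptotically on the cone $t_i^2<2r_i^2/(m-1)$.

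### 3.1. Traits With Known Covariance

Here the traits may come from one tree or from different trees. Fix $A>0$ and take

$$w_i=\frac{W_i}{(W_i+9)^2\,\max\{T_i^2,\ (A+4)^2e^{W_i+9}\}}.\tag{3.2}$$

Our main result is the following (see Appendix A for the proof).

**Theorem 3.1.** *For each $i=1,\dots,m$, the estimator (3.1)–(3.2) satisfies $\mathrm{MSE}(\hat\mu_i)<\mathrm{MSE}(X_i)$ whenever*

$$|t_i|\le A\,e^{r_i^2/8}.\tag{3.3}$$

*For all $\mu\in\mathbb R^m$, it satisfies $\Delta_i\ge-e^{-9}(A+4)^{-2}$.*

Any set of states with bounded range satisfies (3.3) for all $i$ once $A$ is large. The theorem thus covers the region where a given fixed $\lambda$ works, and it keeps the excess error bounded everywhere.

The full region is much larger. Identify vectors that differ by a multiple of $\mathbf 1$, and let $R$ be the Mahalanobis length of $\mu$ in the quotient, so that $R^2=t_i^2+r_i^2$ for each $i$. Condition (3.3) can fail only within distance $\sqrt{8\log(R/A)}$ of the line spanned by $d_i$. Outside these $m$ tubes, all traits are improved.

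**Corollary 3.1.** *Suppose $\Sigma$ has equal variances and equal correlations, and $A\ge3$. Then for every $\mu\in\mathbb R^m$, the estimator (3.1)–(3.2) strictly improves at least $m-1$ of the $m$ traits.*

Indeed, $e^{r^2/8}\ge1+r^2/8\ge r/\sqrt2$, so failure of (3.3) implies $|t_i|>\sqrt3\,r_i$. In the quotient, $\mu$ then makes an angle below $30^\circ$ with the $i$-th line. Two of the lines meet at the angle $\arccos(1/(m-1))\ge60^\circ$, so this happens for at most one $i$.

To state the converse, call $\hat\mu_i$ *inward* if, for some constant $K_0$,

$$(X_i-\hat\mu_i)\,T_i\ge0\quad\text{whenever}\quad|T_i|>K_0(1+\sqrt{W_i}).$$

This only forbids pushing a lone outlier further out. Every estimator (3.1) with $w_i\ge0$ is inward.

For standardized or independent traits, so is every estimator with values in $[\min_kX_k,\max_kX_k]$. In these cases $\Sigma_{ii}>\Sigma_{ik}$ for $k\ne i$, and

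$$X_i-X_k=T_i(\Sigma_{ii}-\Sigma_{ik})/\tau_i+O(\sqrt{W_i}),$$

so a lone outlier is the largest or smallest coordinate, according to the sign of $T_i$. The class therefore contains all minimizers of

$$\sum_k a_k(X_k-\mu_k)^2+\sum_{k,l}p_{kl}(|\mu_k-\mu_l|)$$

with $a_k>0$ and nondecreasing, possibly data-dependent penalties $p_{kl}$. The reason is that clipping to the range of $X$ lowers this objective.

**Theorem 3.2.** *Let $A,\kappa>0$, and suppose $\mathrm{MSE}(\hat\mu_i)\le\mathrm{MSE}(X_i)$ whenever $|t_i|\le Ae^{\kappa r_i^2}$. Then $\hat\mu_i=X_i$ almost surely in each of the following cases:*

*(a) $\hat\mu_i$ is inward and $\kappa>1/8$;*

*(b) $\hat\mu_i$ is arbitrary and $\kappa>3-2\sqrt2\approx0.172$.*

The proof is in Appendix B. Together, the two theorems show that an inward estimator can improve on ML throughout $|t_i|\le Ae^{\kappa r_i^2}$ if and only if $\kappa\le1/8$.

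### 3.2. Traits With Unknown Covariance

Now let the traits share one tree, with unknown variances and correlations. The usual estimator of $\Sigma$ is

$$\hat\Sigma=\frac{(\mathbf Y-\mathbf 1X^\top)^\top\mathbf V^{-1}(\mathbf Y-\mathbf 1X^\top)}{a(n-1)} .$$

It is independent of $X$, and $(n-1)\hat\Sigma$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma$. Let $\hat M,\hat T_i,\hat W_i$ be computed with $\hat\Sigma$ in place of $\Sigma$. For a chosen $K\ge1$, set

$$\hat\mu_i=X_i-\frac{X_i-\hat M}{\hat T_i^2+12K^2(12+\hat W_i)}.\tag{3.4}$$

The following theorem is proved in Appendix C.

**Theorem 3.3.** *(a) There is an absolute constant $C_0$ such that, if $n-1\ge C_0K^2m\,\Sigma_{ii}/\tau_i^2$, the estimator (3.4) satisfies*

$$\Delta_i\ge\frac1{120K^2(m+r_i^2)}\qquad\text{whenever}\qquad t_i^2\le K^2(m+r_i^2).$$

*(b) For any estimator, even one using $\Sigma$, and any $r\ge0$ and $F>0$, there is a $\mu$ with $r_i=r$, $|t_i|\le F$ and $\Delta_i\le\pi^2/F^2$.*

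Part (b) is the familiar bound for a bounded normal mean (compare Bickel, 1981). With $F^2=K^2(m+r^2)$, it shows that the guarantee in (a) is optimal up to an absolute factor. By (2.1), for standardized traits the sample size condition holds when $n-1\ge2C_0K^2m/(1-\min_{k\neq i}c_{ik})$.

The region in Theorem 3.3 grows only linearly in $r_i$. Our last theorem shows that no higher power is possible (see Appendix D). It concerns the setting of Ho et al. (2019), in which all $\sigma_k=1$ and the correlation matrix $\mathbf C=[c_{kl}]$ is not given.

**Theorem 3.4.** *Let $n\ge2$ and $A,\alpha>0$. Let $\mathcal C$ be a compact set of positive definite correlation matrices with nonempty interior among such matrices. There is an estimator, not depending on $\mu$ or $\mathbf C$, such that*

$$\mathrm{MSE}(\hat\mu_i)<\mathrm{MSE}(X_i)\quad\text{for all }\mathbf C\in\mathcal C\text{ and all }\mu\text{ with }|t_i|\le A(1+r_i)^\alpha$$

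*if and only if $\alpha\le1$. For $\alpha>1$, even the weak inequality on this set forces $\hat\mu_i=X_i$ almost surely.*

## 4. Discussion and Conclusion

Improving every ancestral state does not require the states to be close together, or their spread to be known. The obstacle is a single trait that is far more outlying than the others are dispersed. The other traits reveal the scale of the problem, and this is enough to tune the penalty. The degree of outlyingness that can be tolerated is exponential in $r_i^2$ when the covariance is known, and has growth exponent one in $r_i$ when it is not.

A wide guarantee has a cost. By Theorem 3.3(b), the worst-case gain on the region (3.3) is at most $\pi^2A^{-2}e^{-r_i^2/4}$. The weight (3.2) is accordingly very small, and it serves to locate the boundary of what is possible. The estimator (3.4) is closer to practice, but we have not optimized its constants or tested it by simulation.

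For estimators that are not inward, we have only placed the critical value of $\kappa$ in $[1/8,\,3-2\sqrt2]$. Its exact value remains open.

In the appendices, $i$ is fixed and dropped from $t,r,T,W,\tau,\Delta$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## Appendix A. Proof of Theorem 3.1

Put $B=e^9(A+4)^2$ and $\rho(q)=q/(q+9)^2\le1/36$, so that

$$g=\rho(W)\,T/\max\{T^2,Be^W\}.$$

Let $p$ be the density of $W$, and define

$$\pi_\pm=(2\pm\rho)\rho\,p,\qquad I=\int_0^\infty e^{-q}\rho(q)p(q)\,dq\in(0,1/36].$$

Write $s=\log(T^2/B)$. If $W>s$, then $2\partial_Tg-g^2\ge\rho(2-\rho)e^{-W}/B$. If $W<s$, then $2\partial_Tg-g^2=-\rho(2+\rho)e^{-s}/B$. By (2.2) and independence,

$$B\Delta\ge\mathbb E\,\Phi\big(\log(T^2/B)\big),\qquad\Phi=G-L,\tag{A.1}$$

where, with $s_+=\max\{s,0\}$,

$$G(s)=\int_{s_+}^\infty e^{-q}\pi_-(q)\,dq,\qquad L(s)=e^{-s}\int_0^{s_+}\pi_+(q)\,dq .$$

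We always have $L\le3I$. Hence $\Phi\ge-3I$, which gives the last assertion of the theorem. The main step is to show that

$$\Phi(s)\ge Ie^{-r^2/2}\qquad\text{for all }s\le r^2/4-9.\tag{A.2}$$

For $s\le0$ this is clear, since $\Phi(s)\ge I$. So let $s>0$ and $b=s+9\le r^2/4$.

**A bound on the density.** With $d=m-2$, the density $p(q)$ is proportional to $q^{d/2-1}e^{-q/2}\Lambda_d(r\sqrt q)$, where

$$\Lambda_d(x)=\sum_{k\ge0}\frac{(x^2/4)^k}{k!\,(d/2)_k}.$$

The function $\Lambda_d(x)$ is the average of $e^{x\omega_1}$ over the unit sphere of $\mathbb R^d$, so $\Lambda_d'\le\Lambda_d$ for every $d$. The series gives

$$\Lambda_d'=\frac xd\Lambda_{d+2},\qquad\Lambda_d=\Lambda_{d+2}+\frac xd\Lambda_{d+2}' .$$

Therefore $\Lambda_d'/\Lambda_d\ge x/(x+d)\ge1-d/x$ for $x>0$, and

$$(\log p)'(q)\ge\frac r{2\sqrt q}-\frac12-\frac1q .$$

Also, $(\log\rho)'=1/q-2/(q+9)$ and $|(\log(2\pm\rho))'|\le1/(q+9)$. Using $r/2\ge\sqrt b$ and the inequality $\sqrt z\ge\frac32-\frac1{2z}$ at $z=b/q$, we obtain

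$$(\log\pi_\pm)'(q)\ge\frac12+\frac{b-q}{2b}-\frac3{q+9}.\tag{A.3}$$

**Comparing $L$ with $G$.** For $q\le s$ we have $(b-q)/b\ge9/(q+9)$, so the right side of (A.3) is at least $1/2$. Hence

$$L(s)\le2e^{-s}\pi_+(s).$$

For $q=s+y$ with $y\ge0$, the right side of (A.3) is at least $\frac12+\frac{3-y}{2b}$. Jensen's inequality for the exponential distribution with mean $2$ then gives

$$G(s)\ge e^{-s}\pi_-(s)\int_0^\infty\exp\Big(-\frac y2+\frac{3y-y^2/2}{2b}\Big)dy\ge2e^{-s}\pi_-(s)\,e^{1/b}.$$

At $\rho=\rho(s)=(b-9)/b^2$,

$$\log\frac{2+\rho}{2-\rho}\le\rho+\rho^2\le\frac1b-\frac8{b^2}.$$

It follows that $L/G\le e^{-8/b^2}\le1-7/b^2$, since $b\ge9$. Splitting the integral $I$ at $s$ gives $I\le e^sL+G\le2e^sG$. Consequently

$$\Phi(s)\ge\frac{7G}{b^2}\ge\frac{Ie^{-s}}{b^2}\ge Ie^{-2b}\ge Ie^{-r^2/2},$$

which proves (A.2).

**Averaging over $T$.** The condition in (A.2) is $|T|\le(A+4)e^{r^2/8}$. Under (3.3), it fails with probability at most

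$$\mathbb P\big(|T-t|>4e^{r^2/8}\big)\le\exp(-8e^{r^2/4})\le e^{-8-2r^2}.$$

Combining (A.1), (A.2) and $\Phi\ge-3I$ yields

$$B\Delta\ge I\big(e^{-r^2/2}-4e^{-8-2r^2}\big)>0.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3.2

We combine the differential inequality method of Hodges & Lehmann (1951) with a change of measure in the spirit of Brown & Low (1996). Suppose that $g=(X_i-\hat\mu_i)/\tau$ is not almost surely zero.

Choose a Mahalanobis unit vector $\zeta$ orthogonal to $\mathbf 1$ and $d_i$. Let $\mathbb P_{t,r}$ be the law of the data at $\mu=td_i+r\zeta$. The likelihood ratio $L=d\mathbb P_{t,r'}/d\mathbb P_{t,r}$ does not depend on $t$, and

$$\mathbb E_{t,r}L^z=\exp\{z(z-1)(r'-r)^2/2\}\qquad(z\in\mathbb R).\tag{B.1}$$

In particular, Cauchy–Schwarz gives

$$(\mathbb E_{t,r}|g|)^2\le e^{(r'-r)^2}N(t,r').\tag{B.2}$$

Define

$$F(r)=Ae^{\kappa r^2},\qquad v(t,r)=u(t,r)-u(-t,r),\qquad\bar N(t,r)=N(t,r)+N(-t,r).$$

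For $0\le t\le F(r)$, the hypothesis and (2.2) give

$$2\partial_tv\ge\bar N>0,\qquad\bar N\le C,\qquad0\le v\le C.\tag{B.3}$$

Set $J(r)=v(F(r)/2,r)$. The function $t\mapsto\mathbb E_{t,0}|g|$ is continuous and positive, so (B.2) gives $N(t,r)\ge ce^{-r^2}$ for $|t|\le A/2$. By (B.3), $ce^{-r^2}\le J(r)\le C$. Thus

$$\beta=\liminf_{r\to\infty}\frac{-\log J(r)}{r^2}\in[0,1].$$

Let $r\to\infty$ along a sequence attaining this lower limit. Fix $\varepsilon>0$, and put $r'=(1+\varepsilon)r$ and $F=F(r)$. Eventually $F\le F(r')/2$, and

$$\log J(r)=-(\beta+o(1))r^2,\qquad\log J(r')\le-\big(\beta(1+\varepsilon)^2+o(1)\big)r^2.\tag{B.4}$$

**Arbitrary estimators.** For $t\in[F/2,F]$, (B.2) and (B.3) give

$$J(r)^2\le v(t,r)^2\le4e^{\varepsilon^2r^2}\partial_tv(t,r').$$

Integrating over this interval, we get $FJ(r)^2\le8e^{\varepsilon^2r^2}J(r')$. By (B.4),

$$\kappa\le\varepsilon^2+\beta\big[2-(1+\varepsilon)^2\big].$$

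The choice $\varepsilon=\sqrt2-1$ gives $\kappa\le3-2\sqrt2$. This proves (b).

**Inward estimators.** Apply the mean value theorem to $\log v(\cdot,r)$ on $[F/2,F]$. It gives a point $t$ in this interval with $\partial_t\log v\le Cr^2/F$. By (B.3),

$$\bar N(t,r)\le Cr^2\,v(t,r)/F.\tag{B.5}$$

Fix this $t$, and for $z\in\{r,r'\}$ put $H(z)=\mathbb E_{t,z}|g|+\mathbb E_{-t,z}|g|$. Clearly $H(r)\ge v(t,r)\ge J(r)$.

By inwardness, $g<0$ implies $T\le K_0(1+\sqrt W)$. Since $t\ge F/2$ and $F/r'\to\infty$, Gaussian tail bounds show that this event eventually has $\mathbb P_{t,r'}$-probability at most $e^{-cF^2}$. The same holds for $\{g>0\}$ under $\mathbb P_{-t,r'}$. By Cauchy–Schwarz and $\bar N(t,r')\le C$,

$$H(r')\le v(t,r')+Ce^{-cF^2/2}\le2J(r')$$

for large $r$. The last step uses $J(r')\ge ce^{-r'^2}$.

For $k>0$, write

$$|g|=(|g|L)^{k/(1+k)}\,(g^2)^{1/(2+2k)}\,(L^{-2k})^{1/(2+2k)}.$$

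Hölder's inequality for the measure $\mathbb P_{t,r}+\mathbb P_{-t,r}$, together with (B.1), gives

$$H(r)^{2+2k}\le2H(r')^{2k}\,\bar N(t,r)\,e^{k(2k+1)\varepsilon^2r^2}.$$

Insert (B.5) and the two bounds on $H$, and cancel one factor $v(t,r)$. This leaves

$$J(r)^{1+2k}\le C_k\,r^2F^{-1}J(r')^{2k}e^{k(2k+1)\varepsilon^2r^2}.$$

By (B.4),

$$\kappa\le\beta\big[1-2k(2\varepsilon+\varepsilon^2)\big]+k(2k+1)\varepsilon^2 .$$

With $k=1/(4\varepsilon)$ the bracket is negative, so $\kappa\le1/8+\varepsilon/4$. Letting $\varepsilon\to0$ proves (a). $\blacksquare$

## Appendix C. Proof of Theorem 3.3

All constants denoted by $C$ in this appendix are absolute.

**The rule with the true covariance.** Put $B=12K^2$, $D=T^2+B(12+W)$ and $L=m+4+r^2$. For $g=T/D$, the gain is $\mathbb E\Psi_0$, where

$$\Psi_0=2\partial_Tg-g^2=2/D-5T^2/D^2 .$$

For $s>0$ and $x=s/(1+2s)$,

$$\mathbb Ee^{-sW}=(1-2x)^{(m-2)/2}e^{-r^2x}\le e^{-(L-6)x}.$$

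Also, $x\le s$ and $s\,ds=x(1+2s)^3dx\le xe^{6s}dx$. Therefore

$$\mathbb E(12+W)^{-2}=\int_0^\infty se^{-12s}\,\mathbb Ee^{-sW}ds\le\int_0^{1/2}xe^{-Lx}dx\le L^{-2}.$$

By hypothesis $\mathbb ET^2\le K^2L$, so independence gives $5\,\mathbb E(T^2/D^2)\le5/(144K^2L)$. On the other hand, $\mathbb ED\le K^2L+B(L+6)\le25K^2L$. By Jensen's inequality,

$$\mathbb E\Psi_0\ge\mathbb E(1/D)\ge\frac1{25K^2L}.\tag{C.1}$$

**Representing the plug-in rule.** Let $p=m-1$ and $\nu=n-1$. Let $\Gamma x\in\mathbb R^p$ list the coordinates of $x$ in a Mahalanobis orthonormal basis of $\mathbf 1^\perp$, with first coordinate $T_i(x)$. Then $U=\Gamma X$ has identity covariance and $x_i=M(x)+\tau(\Gamma x)_1$. From here on, norms are Euclidean or operator norms.

Represent $\hat\Sigma$ as $\nu^{-1}\sum_{j=1}^\nu\xi_j\xi_j^\top$, with $\xi_j\sim\mathcal N(0,\Sigma)$ independent of each other and of $X$. Let $G$ have rows $(\Gamma\xi_j)^\top$, and let $h$ have entries $M(\xi_j)/\sigma_0$. All entries of $G$ and $h$ are independent standard normals. Put $P=(G^\top G/\nu)^{1/2}$.

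The functional $x_i-\hat M(x)$ is the regression of $x_i$ on the contrasts $\Gamma x$ under the covariance $\hat\Sigma$. Hence

$$X_i-\hat M=\tau\,b^\top U,\qquad b=e_1+\frac{\sigma_0}{\tau}(G^\top G)^{-1}G^\top h .$$

It follows that

$$Pb=Pe_1+\frac{\sigma_0}{\tau\sqrt\nu}\,\eta,\qquad\eta=(G^\top G)^{-1/2}G^\top h\sim\mathcal N(0,I_p).$$

With $\ell=|Pb|$, we have $\hat\tau=\tau\ell$, $\hat T=b^\top U/\ell$ and $\hat T^2+\hat W=|P^{-1}U|^2$.

Let $O$ be a plane rotation taking $Pb/\ell$ to $e_1$, so that $\|O-I\|=|Pb/\ell-e_1|\le2|Pb-e_1|$. Define

$$J=\operatorname{diag}(1,\sqrt B,\dots,\sqrt B),\quad z=JU,\quad Q=JOP^{-1}J^{-1},\quad\gamma(z)=\frac{z_1}{12B+|z|^2}.$$

Then $D=12B+|z|^2$, and the estimator (3.4) corresponds to $g=\ell\gamma(Qz)$. Since $J\Gamma d_i=e_1$, applying (2.2) conditionally on $\hat\Sigma$ gives $\Delta=\mathbb E\Psi$, where

$$\Psi=2\ell\,\nabla\gamma(Qz)^\top Qe_1-\ell^2\gamma(Qz)^2 .$$

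**Bounding the perturbation.** Put $\varepsilon=|\ell-1|+\|Q-I\|+\|Q^{-1}-I\|$. The $j$-th derivatives of $\gamma$ are bounded by $CD^{-(j+1)/2}$ for $j=0,1,2$.

If $\varepsilon\le1/2$, the mean value theorem gives $|\Psi-\Psi_0|\le C\varepsilon/D$. For any $\varepsilon$, the bound $|Qz|\ge|z|/(1+\varepsilon)$ gives $|\Psi|+|\Psi_0|\le C(1+\varepsilon)^4/D$. Since $\varepsilon$ is independent of $X$,

$$\mathbb E|\Psi-\Psi_0|\le C\,\mathbb E(\varepsilon+\varepsilon^4)\,\mathbb E(1/D).\tag{C.2}$$

Because $\|J\|\|J^{-1}\|=\sqrt B$,

$$\varepsilon\le C\sqrt B\Big(\|P-I\|+\|P^{-1}\|\,\|P-I\|+\frac{\sigma_0|\eta|}{\tau\sqrt\nu}\Big).$$

We use two standard bounds for Gaussian matrices (Davidson & Szarek, 2001, Theorem II.13; Halko et al., 2011, Proposition 10.4):

$$\mathbb P\Big(\|P-I\|>\frac{\sqrt p+x}{\sqrt\nu}\Big)\le2e^{-x^2/2}\qquad(x>0),$$

$$\mathbb P\Big(\|P^{-1}\|\ge\frac{e\nu x}{\nu-p+1}\Big)\le x^{-(\nu-p)}\qquad(x\ge1,\ \nu-p\ge4).$$

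For $\nu\ge10m$, they bound the $L^8$ norms of $\|P-I\|$ and $\|P^{-1}\|$ by $C\sqrt{m/\nu}$ and $C$, respectively. As $\Sigma_{ii}=\tau^2+\sigma_0^2$, we obtain

$$(\mathbb E\varepsilon^4)^{1/4}\le CK\sqrt{\frac{m\Sigma_{ii}}{\nu\tau^2}}\le\frac C{\sqrt{C_0}} .$$

For large $C_0$, the right side of (C.2) is at most $\frac12\mathbb E(1/D)$. Then (C.1) gives $\Delta\ge1/(50K^2L)$. Part (a) follows from $L\le\frac73(m+r^2)$.

**The converse.** Put $\theta=\pi/F$, and suppose $\Delta>\theta^2$ on a segment in direction $d_i$ with $r$ fixed and $-F\le t\le F$. By (2.2), $2u'\ge u^2+\theta^2$ there. So $\arctan(u/\theta)$ has derivative at least $\theta/2$ and increases by at least $\pi$ along the segment. This is impossible, which proves (b). $\blacksquare$

## Appendix D. Proof of Theorem 3.4

Multiply the data by $\sqrt a$, so that $\Sigma=\mathbf C$. This leaves $t$, $r$ and $\Delta$ unchanged. By compactness and (2.1), the Mahalanobis norms for $\mathbf C\in\mathcal C$ are uniformly equivalent to the Euclidean norm, and $c\le\tau\le1$.

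### The case $\alpha\le1$

It suffices to treat $\alpha=1$. We first build a correction that depends on $\mathbf C$ only through the column $\mathbf c=\mathbf Ce_i$. We then estimate a polynomial approximation to it without bias.

Let $\Pi$ be the Euclidean centering projection. Since $\Pi\mathbf c\ne0$, we can write $\Pi x=x_\parallel\Pi\mathbf c+x_\perp$, with $x_\perp$ Euclidean orthogonal to $\Pi\mathbf c$. For $B\ge1$, define

$$f_{\mathbf c}(x)=x_\parallel/D,\qquad D=x_\parallel^2+B(1+|x_\perp|^2).$$

Then $\mathbf c^\top\nabla f_{\mathbf c}=1/D-2x_\parallel^2/D^2$.

Put $s=1+r^2$ and $\omega(x)=1+|\Pi x|^2$. On the parameter set of the theorem, $cr\le|\mu_\perp|\le Cr$ and $\mu_\parallel^2\le Cs$. Apply the elementary inequality

$$(1+|y+z|^2)^k\le2^{|k|}(1+|y|^2)^k(1+|z|^2)^{|k|},$$

with $y$ the mean and $z$ the Gaussian noise. Uniformly on the parameter set, and with constants independent of $B$, it gives

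$$\mathbb EX_\parallel^4\le Cs^2,\quad\mathbb E(1+|X_\perp|^2)^{-4}\le Cs^{-4},\quad\mathbb ED\le CBs,\quad\mathbb E\,\omega(X)^{-1}\le C/s .$$

By the Jensen and Cauchy–Schwarz inequalities, a large fixed $B$ gives

$$\mathbb E\,\mathbf c^\top\nabla f_{\mathbf c}(X)\ge\frac1{CBs}-\frac C{B^2s}\ge\frac{c_1}s,\qquad c_1>0.\tag{D.1}$$

Consider the space of $C^1$ functions with finite norm $\|f\|=\sup(\omega^{1/2}|f|+\omega|\nabla f|)$. The function $f_{\mathbf c}$ is a linear form in $\Pi x$ divided by a positive definite quadratic form in $(1,\Pi x)$, with coefficients continuous in $\mathbf c$. Hence $\mathbf c\mapsto f_{\mathbf c}$ is continuous in this norm. Given $\delta>0$, a partition of unity and the Weierstrass theorem provide finitely many functions $\phi_\gamma$ in the space, indexed by multi-indices, such that

$$\Big\|f_{\mathbf c}-\sum_\gamma\mathbf c^\gamma\phi_\gamma\Big\|\le\delta\qquad\text{for all }\mathbf C\in\mathcal C .$$

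A known multiple of the difference between two rows of $\mathbf Y$ is a vector $\xi\sim\mathcal N(0,\mathbf C)$. It is uncorrelated with $X$, hence independent of it. With $\mathrm{He}_k$ the monic Hermite polynomial for $\mathcal N(0,1)$, put

$$h_\gamma=\mathrm{He}_{|\gamma|}(\xi_i)\,\xi^\gamma/|\gamma|!\,.$$

We have $\xi=\xi_i\mathbf c+\xi'$ with $\xi'$ independent of $\xi_i$. Given $\xi'$, the monomial $\xi^\gamma$ equals $\mathbf c^\gamma\xi_i^{|\gamma|}$ plus terms of lower degree in $\xi_i$. Orthogonality of the Hermite polynomials gives $\mathbb Eh_\gamma=\mathbf c^\gamma$. The second moments of $h_\gamma$ are bounded on $\mathcal C$.

Now set $\hat\mu_i=X_i-\varepsilon\sum_\gamma h_\gamma\phi_\gamma(X)$. Stein's identity and (D.1) give

$$\mathrm{MSE}(X_i)-\mathrm{MSE}(\hat\mu_i)\ge\frac{2\varepsilon(c_1-C\delta)-C_\delta\,\varepsilon^2}{s}.$$

Choosing first $\delta$ and then $\varepsilon>0$ small makes this positive.

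### The case $\alpha>1$

Suppose the weak inequality holds and $X_i-\hat\mu_i$ is not almost surely zero. Fix $\eta>0$ with $1+3\eta<\alpha$. For $R_0$ large, $\Delta\ge0$ whenever $r\ge R_0$ and $|t|\le r^{1+3\eta}$. We obtain a contradiction by alternately moving $\mu$ and changing $\mathbf C$.

**A family of correlation matrices.** Let $\mathbf C_0$ be interior to $\mathcal C$. Since $m\ge3$, there is a $k\ne i$ such that $\mathbf 1$, $\mathbf C_0e_i$ and $e_k$ are linearly independent. Put

$$\mathbf C_z=\mathbf C_0+z\delta(e_ie_k^\top+e_ke_i^\top).$$

Take $\delta>0$ so small that, for $x\in[-1,1]$ and complex $|z|\le1$, we have $\mathbf C_x\in\mathcal C$, the matrix $\mathbf C_{x+z}$ is invertible, and $2\operatorname{Re}\mathbf C_{x+z}^{-1}-\mathbf C_x^{-1}$ is uniformly positive definite. Define

$$f(\mu,x)=\mathbb E_{\mu,\mathbf C_x}(X_i-\hat\mu_i)=\tau u .$$

**Changing $\mathbf C$ loses little bias.** Suppose $\Delta\ge0$ at $(\mu,x)$, so that $\mathbb E(X_i-\hat\mu_i)^2\le4$ there. The Gaussian density $p_{\mu,x+z}$ of the data extends holomorphically in $z$. By the choice of $\delta$, the function $\sup_{|z|\le1}|p_{\mu,x+z}|^2/p_{\mu,x}$ is integrable. Its integral is bounded uniformly in $x$, and by translation it does not depend on $\mu$. By Cauchy–Schwarz, $z\mapsto f(\mu,x+z)$ is holomorphic on the unit disc and bounded by a constant $C_1$ independent of $(\mu,x)$.

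We use the two-constants theorem for a slit disc (Ransford, 1995, Chapter 4). If $\varphi$ is holomorphic on the unit disc with $|\varphi|\le1$, and $0<h<1$, then

$$|\varphi(0)|\le\Big(\sup_{[h,1)}|\varphi|\Big)^{\theta(h)},\qquad\theta(h)=\frac2\pi\arcsin\frac{1-h}{1+h}.$$

Fix $h$ with $\theta(h)\ge1/(1+\eta)$. Apply the bound to $f(\mu,x\pm z)/C_1$, with the sign chosen so that $x\pm1\in[-1,1]$. We obtain an $x'\in[-1,1]$ such that

$$|x'-x|\ge h,\qquad|f(\mu,x')|\ge c\,|f(\mu,x)|^{1+\eta}.\tag{D.2}$$

**Changing $\mathbf C$ increases $r$.** If $|x'-x|\ge h$, the vectors $\mathbf 1$, $\mathbf C_xe_i$ and $\mathbf C_{x'}e_i$ are linearly independent. Compute the coordinates of the vector $d_i(\mathbf C_x)$ under $\mathbf C_{x'}$. By compactness, its $r$-coordinate is at least some $c_2>0$, and its $t$-coordinate is at most some $C_2$ in absolute value. Put $L=4C_2/c_2$.

Suppose $\mu$ has coordinates $(t,r)$ under $\mathbf C_x$, with $|t|=r^{1+3\eta}$ and $r\ge R_0$. Modulo $\mathbf 1$, we have $\mu=t\,d_i(\mathbf C_x)+O(r)$. For $R_0$ large, its coordinates $(t',r')$ under $\mathbf C_{x'}$ therefore satisfy

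$$r'\ge c_2|t|/2\ge r^{1+2\eta},\qquad|t'|\le2C_2|t|\le Lr'.\tag{D.3}$$

Enlarge $R_0>1$ so that also $Lr\le r^{1+3\eta}/2$ for $r\ge R_0$.

**Iteration.** Call $(\mu,x)$ *good* if $r\ge R_0$, $|t|\le Lr$ and $f(\mu,x)\ne0$. A good pair exists, because $2u'\ge N>0$ on a segment with $x=0$, $r=R_0$ and $|t|\le LR_0$.

From a good pair, move $\mu$ in the direction $\operatorname{sign}(f)\,d_i$ until $|t|=r^{1+3\eta}$. The coordinate $t$ changes by at least $r/2$, and $2u'\ge u^2$ throughout. So $|u|$ increases, and $1/|u|$ decreases at rate at least $1/2$ while staying positive. Hence $|f|\le|u|\le4/r$ at the starting point. At the end point, replace $x$ by the $x'$ of (D.2). By (D.3), the new pair is good.

Repeating this step gives good pairs whose values $f_j$ and coordinates $r_j$ satisfy

$$r_{j+1}\ge r_j^{1+2\eta},\qquad|f_{j+1}|\ge c|f_j|^{1+\eta},\qquad|f_j|\le4/r_j .$$

The second inequality gives $\log(1/|f_j|)\le C(1+\eta)^j$. The first and third give $\log(1/|f_j|)\ge(1+2\eta)^j\log R_0-\log4$. These bounds contradict each other for large $j$. $\blacksquare$
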